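# Optimal Transport: The Relative Error of Coordinated Subsampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Wasserstein distance between two measures on $N$ points can be approximated by solving transport problems between subsamples of size $S$ and averaging. With independent subsamples the relative error is unbounded. We ask how small it can be made when both subsamples are drawn with the same random seed and may carry weights. For $W_1$, the best factor by which the expected value exceeds the true one has worst-case order $\log(eN/S)$ over $N$-point metric spaces. For images the order is $\log N$ whenever $S\le N^{1-\eta}$ with $\eta>0$ fixed, so $N^{0.99}$ sample points improve on a single point by only a constant. For $W_p^p$ with $p>1$ on $D$-dimensional images, the factor is $(N/S)^{(p-1)/D}$ up to a power of $\log S$. With equal weights, no sample size, however large, removes the factor $\log N$ for $W_1$.

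## 1 Introduction

Optimal transport distances compare two distributions through the cheapest way of moving one onto the other. In applications such as image retrieval, the pairs that matter most are those at small distance. An approximation is then useful only if its error is small in proportion to the distance itself.

### 1.1 Computation

Exact solvers are expensive on large images. Sommerfeld, Schrieber, Zemel and Munk (2019) therefore draw $S$ independent points from each measure, solve the small problem, and average over $B$ repetitions. Their theorems bound the absolute error. Their experiments report the relative error, which is much larger for white noise than for structured images, and show an upward bias that a larger $B$ does not remove.

The reason is visible when the two measures coincide: independent samples still have positive expected distance. The usual remedy in simulation is to use common random numbers. Each measure is still subsampled without reference to the other, but nearby measures tend to produce nearby subsamples. This leads to our question. *Can such coordination bound the relative bias for all pairs of measures, and what does a larger $S$ buy?*

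### 1.2 Contribution

We study the smallest factor by which the expected subsampled cost can exceed the true cost, uniformly over pairs of measures. We show that this factor

a) is $O(\log(eN/S))$ for $W_1$ on every $N$-point metric space, and that this is sharp in the worst case for all $N$ and $S$;

b) has order $\log N$ for $W_1$ on images, throughout the range $S\le N^{1-\eta}$;

c) has order $(N/S)^{(p-1)/D}$, up to logarithms, for $W_p^p$ on images when $p>1$;

d) has order $\log N$ for $W_1$ on images for every $S$, even $S\gg N$, if the sample points have equal weights.

The lower bounds in b) and c) are the main results. They rest on the fact that in two or more dimensions, clusters of mass can exchange places without meeting.

## 2 Problem and Algorithm

**Wasserstein distance.** Let $(\mathcal X,d)$ be a metric space with $N\ge2$ points, and let $\mathcal P_{\mathcal X}$ be its set of probability measures. For $p\ge1$,
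$$W_p^p(r,s)=\min_\pi\sum_{x,y}\pi_{xy}\,d(x,y)^p,$$
where $\pi$ ranges over the couplings of $r$ and $s$. For $p=1$ we have $W_1(r,s)=\|r-s\|_{\rm KR}$, where $\|\cdot\|_{\rm KR}$ is the Kantorovich–Rubinstein norm on signed measures of total mass zero.

### 2.1 Coordinated subsampling

A *scheme of size $S$* is a jointly measurable map $(\omega,r)\mapsto R_\omega r\in\mathcal P_{\mathcal X}$, with a random seed $\omega$, such that
$$|\operatorname{supp}Rr|\le S\qquad\text{and}\qquad E[Rr]=r\quad\text{for every }r\in\mathcal P_{\mathcal X}.$$
It has *equal weights* if all masses of $Rr$ are multiples of $1/S$. Its *inflation* $\alpha_p(R)$ is the least $\alpha$ for which
$$W_p^p(r,s)\le E\,W_p^p(Rr,Rs)\le\alpha\,W_p^p(r,s)\qquad\text{for all }r,s.\tag{1}$$
The first inequality always holds, by joint convexity of $W_p^p$. In particular $\alpha_p(R)\ge1$. Allowing different maps for the two arguments would gain nothing, since the case $r=s$ forces them to agree almost surely.

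Let $\alpha_p(\mathcal X,S)$ be the infimum of $\alpha_p(R)$ over all schemes of size $S$. Let $\alpha_p^{\rm eq}(\mathcal X,S)$ be the infimum over those with equal weights.

### 2.2 Sampling along a hierarchy

A *hierarchy* is a finite rooted tree whose nodes are nonempty subsets of $\mathcal X$. The root is $\mathcal X$, the leaves are the singletons, and the children of a node partition it. A node may have just one child. Every internal node is labelled *keep* or *select*.

> **Algorithm 1.** Coordinated approximation of $W_p^p(r,s)$.
>
> 1. Draw a hierarchy from a fixed distribution, and an independent standard exponential variable $\xi_v$ for each node $v$.
> 2. For each node with $r(v)>0$, define a probability measure $P_vr$ on $v$. At a leaf it is the point mass. At an internal node, put $q_u=r(u)/r(v)$ for each child $u$.
>    - If $v$ is a keep node, set $P_vr=\sum_uq_uP_ur$.
>    - If $v$ is a select node, set $P_vr=P_ur$ for the child $u$ minimizing $\xi_u/q_u$.
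> 3. Set $Rr=P_{\mathcal X}r$. Compute $Rs$ with the same hierarchy and the same $\xi$.
> 4. Compute $W_p^p(Rr,Rs)$ with any exact solver.
> 5. Return the mean $\hat C_B$ of $B$ independent runs of steps 1–4.

Child $u$ is selected with probability $q_u$, so $E[Rr]=r$ by induction. The distribution of the hierarchy determines the size and the inflation.

## 3 Theoretical results

The constants $c,C>0$ are absolute for general spaces, and depend only on $D$ and $p$ for images. Logarithms without a base are natural.

**Related work.** Quantization (Beugnot et al., 2021) and centering (Papp and Sherlock, 2022) reduce the bias of independent subsampling, but do not give a uniform bound of the form (1).

For $S=1$, problem (1) is known as correlated sampling, and we claim no novelty in that case. The work of Kleinberg and Tardos (2002), Charikar (2002) and Fakcharoenphol et al. (2004) gives $\alpha_1(\mathcal X,1)=O(\log N)$. Li and Anantharam (2019) study the one-point problem systematically, including $p>1$. On grids, a one-point scheme yields an embedding of $W_1$ into $L_1$. The lower bound $\sqrt{\log N}$ of Naor and Schechtman (2007) for such embeddings was improved to $\log N$ by Gartland and Ostrovskii (2026); see also Gartland et al. (2026).

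These results do not determine what happens when $S$ is a power of $N$. Indeed, Indyk (2007) approximates planar $W_1$ within a factor $O(1/\varepsilon)$ by a sum of transport costs on $N^\varepsilon$ points each; see also Andoni et al. (2009). His small problems are not subsamples, and Theorem 2 shows that subsamples cannot achieve the same.

### 3.1 Expected relative error

**Theorem 1.** *Let $1\le S\le N$. Every $N$-point metric space satisfies*
$$\alpha_1(\mathcal X,S)\le C\log(eN/S).$$
*For all such $N$ and $S$, some $N$-point metric space satisfies $\alpha_1(\mathcal X,S)\ge c\log(eN/S)$.*

The same logarithm occurs in the local–global embedding theorems of Charikar et al. (2010). Our proof borrows the use of anchor points and locally sparse random graphs from that work and from Arora et al. (2012).

**Measures on Euclidean space.** The spaces behind this lower bound are expanders. Images are much more regular, but they remain hard for every sample size polynomially smaller than $N$.

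**Theorem 2.** *Let $\mathcal X=\{1,\dots,n\}^D$ with the Euclidean metric, where $n,D\ge2$ and $N=n^D$. Let $1\le S\le N$ and write $S=N^{1-\eta}$. Then*
$$c\,\eta^{2D+3}\log N\le\alpha_1(\mathcal X,S)\le C(1+\eta\log N),$$
*and for $p>1$,*
$$\frac{c\,(N/S)^{(p-1)/D}}{(\log eS)^{3p+2D-2}}\le\alpha_p(\mathcal X,S)\le C\,(N/S)^{(p-1)/D}.$$

The upper bounds come from a stratified scheme. It draws one pixel from each cell of a randomly shifted grid and gives that pixel the mass of the cell.

**Remark 1 (biased schemes).** The lower bounds use $E[Rr]=r$ only through its consequence $\operatorname{supp}Rr\subseteq\operatorname{supp}r$ almost surely. They therefore apply to every rule that chooses at most $S$ points of the support and assigns them arbitrary probability weights.

**Remark 2 (the line).** For $D=1$, applying both quantile functions to one uniform variable gives inflation $1$. The assumption $D\ge2$ is thus necessary.

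A weighted scheme is exact once $S=N$, by taking $Rr=r$. Equal weights behave differently. Call a seminorm an *$L_1$-seminorm* if it has the form $\mu\mapsto\|T\mu\|_{L_1}$ with $T$ linear. Let $\lambda(\mathcal X)$ be the least $\lambda\ge1$ for which some $L_1$-seminorm lies between $\|\cdot\|_{\rm KR}$ and $\lambda\|\cdot\|_{\rm KR}$.

**Theorem 3.** *For every finite metric space and every $S\ge1$,*
$$\lambda(\mathcal X)\le\alpha_1^{\rm eq}(\mathcal X,S)\le\alpha_1(\mathcal X,1).$$
*For the images of Theorem 2, it follows that $c\log N\le\alpha_1^{\rm eq}(\mathcal X,S)\le C\log N$ for all $S$.*

### 3.2 Concentration bounds

The inflation describes $\hat C_B$ as $B\to\infty$. For the stratified scheme there is also a guarantee at finite $B$.

**Corollary 1.** *Let $R$ be the scheme giving the upper bounds in Theorem 2, and let $\ell=(N/S)^{1/D}$. For $r\ne s$,*
$$P\left[\frac12\le\frac{\hat C_B}{W_p^p(r,s)}\le\frac32\,\alpha_p(R)\right]\ge1-2\exp\left(-\frac B{12}\Big(1+\frac{12\sqrt D\,\ell}{W_p(r,s)}\Big)^{-p}\right).$$

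*Proof.* The scheme moves no mass farther than $6\sqrt D\,\ell$ (Section A.2). Each of the $B$ costs therefore lies in $[0,(W_p(r,s)+12\sqrt D\,\ell)^p]$. Apply the multiplicative Chernoff bound with relative deviation $1/2$, and then (1). ∎

## 4 Discussion

A shared seed makes the worst-case relative bias finite, and the value of a larger sample then depends on the cost. For $p>1$ the inflation on images falls polynomially in $S$. For $p=1$, bounded inflation requires $S=N^{1-o(1)}$, and with equal weights it is impossible.

Two gaps remain in Theorem 2. We have not determined the order of $\alpha_1$ on images when $\eta\to0$, nor whether a logarithmic correction is needed for $p>1$. Also, the lower bounds are worst-case statements, witnessed by pairs of very close measures. We have run no simulations and make no claim about typical images.

## Appendix

### A.1 The cost of a hierarchy

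Fix a hierarchy and points $x\ne y$. A node is *charged* if it contains exactly one of $x,y$, or if it is their lowest common ancestor and a select node. Let $\Gamma_p(x,y)$ be the sum of $\operatorname{diam}(v)^p$ over the charged nodes, and put $\Gamma_p(x,x)=0$.

**Lemma 1.** *Suppose that $p=1$, or that all internal nodes below the root are select nodes. For every coupling $\pi$ of $r$ and $s$, Algorithm 1 with this hierarchy satisfies*
$$E\,W_p^p(Rr,Rs)\le(4+3^{p-1})\sum_{x,y}\pi_{xy}\big(d(x,y)^p+\Gamma_p(x,y)\big).$$

*Proof.* We recall the standard estimate for exponential races (see Angel and Spinka, 2019). For probability vectors $q,q'$ with $q_u,q'_u>0$, both races select $u$ with probability
$$\Big(\sum_{u'}\max\{q_{u'}/q_u,\;q'_{u'}/q'_u\}\Big)^{-1}.$$
This lies between $\min(q_u,q_u')/(1+\frac12\|q-q'\|_1)$ and $\min(q_u,q'_u)$. The races therefore disagree with probability at most $\|q-q'\|_1$.

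Let $q,q'$ be the conditional masses of the children of $v$ under $r$ and $s$. Then
$$E\,W_p^p(P_vr,P_vs)\le\sum_u\min(q_u,q_u')\,E\,W_p^p(P_ur,P_us)+\operatorname{diam}(v)^p\|q-q'\|_1.$$
At a select node this follows from the race estimate. At a keep node, couple the mass $\min(q_u,q'_u)$ within each child and the rest arbitrarily.

Put $e(v)=\min(r(v),s(v))\,E\,W_p^p(P_vr,P_vs)$, read as zero if either mass vanishes. Since $r(v)\|q-q'\|_1\le2\sum_u|r(u)-s(u)|$,
$$e(v)\le\sum_ue(u)+2\operatorname{diam}(v)^p\sum_u|r(u)-s(u)|.\tag{2}$$
The last sum is at most twice the $\pi$-mass of the pairs $(x,y)$ for which some child of $v$ contains exactly one of $x,y$.

Suppose first that no pair in the support of $\pi$ has a keep node below the root as its lowest common ancestor. If the root is a select node, iterating (2) gives the bound $4\sum\pi_{xy}\Gamma_p(x,y)$.

If the root is a keep node, couple $P_ur$ and $P_{u'}s$ optimally, with weight $\pi(u\times u')$, for each pair of its children. By (2), the terms with $u=u'$ cost at most $\sum_ue(u)\le4\sum\pi_{xy}\Gamma_p(x,y)$. In the other terms, the mass $\pi_{xy}$ travels at most $d(x,y)+\operatorname{diam}(u)+\operatorname{diam}(u')$, and both $u$ and $u'$ are charged. This proves the claim under our supposition, which covers the second case of the lemma.

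For $p=1$, move the masses $\pi_{xy}$ one at a time. By the triangle inequality we may assume that $\pi$ has a single off-diagonal entry $(x,y)$. Let $v$ be the lowest common ancestor of $x$ and $y$. Then $Rr-Rs=m(P_vr-P_vs)$, where $m\ge0$ has mean $r(v)$ and is independent of the variables below $v$. Apply the preceding argument to the subtree rooted at $v$. ∎

### A.2 Proof of the upper bounds in Theorems 1 and 2

**Images.** We use a randomly shifted quadtree, as in Indyk and Thaper (2003). Let $\ell=(N/S)^{1/D}$ and choose $J$ with $3\ell\le2^J<6\ell$. Shift the dyadic cubes by a uniform element of $\{0,\dots,2^J-1\}^D$. Below the root, the nodes are the nonempty traces on $\mathcal X$ of the cubes of side $2^j$, $0\le j\le J$. All internal ones are select nodes.

If $S\ge3^D$, make the root a keep node. It has at most $(n2^{-J}+2)^D\le S$ children, each yielding one atom. If $S<3^D$, make it a select node; its diameter is then at most $\sqrt D\,2^J$. In both cases no mass moves farther than $6\sqrt D\,\ell$.

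Give the root level $J+1$. At most two nodes of level $j\ge1$ are charged, and only if $x,y$ lie in different cubes of side $2^{j-1}$. That event has probability at most $2^{1-j}\|x-y\|_1$. Hence
$$E\,\Gamma_p(x,y)\le C\,d(x,y)\sum_{j=1}^{J+1}2^{j(p-1)}.$$
Since $d\le d^p$ on the grid, Lemma 1 gives both upper bounds in Theorem 2.

**General spaces: anchors and pieces.** Put $K=\min\{N,\lceil11N/S\rceil\}$. Let $\rho(x)$ be the least radius for which the closed ball around $x$ contains at least $K$ points. Scan the points by increasing $\rho$, and put $x$ into $A$ if its ball misses those already chosen. Then
$$|A|\le N/K,\qquad\tau(x):=d(x,A)\le2\rho(x).$$

Draw a uniform ordering of $\mathcal X$ and an independent uniform $U\in[0,1)$. Set $t_j=2^{j+U}$, and let $z_j(x)$ be the first point in the ordering within distance $t_j$ of $x$. The *level* of $x\notin A$ is the integer $j$ with $4t_j\le\tau(x)<8t_j$.

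A *piece* consists of all points with a given level $j$ and a given value of $z_j$. For $x$ in this piece, let $\bar x$ be a fixed point of $A$ nearest to that value. Then
$$d(x,\bar x)\le\tau(x)+2t_j\le\min\{10t_j,\tfrac32\tau(x)\}.$$
Split the piece according to $z_{j-1}$, then $z_{j-2}$, and so on down to singletons, using select nodes. A node on which $z_i$ is constant has diameter at most $2t_i$. Points of $A$ have level $-\infty$ and $\bar x=x$.

**Building the tree.** Take $j_0$ below all finite levels, and so small that distances within $A$ exceed $8t_{j_0}$. Put $A_{j_0}=A$, and let $A_j$ be a maximal $t_j$-separated subset of $A_{j-1}$. Composing nearest-point maps $A_{j-1}\to A_j$ gives maps $\varphi_j:A\to A_j$ with $d(a,\varphi_j(a))\le2t_j$.

For $a\in A_j$, let $V(a,j)$ be the set of points $x$ of level at most $j$ with $\varphi_j(\bar x)=a$. Its diameter is at most $24t_j$. Let $G(a,j)$ be its subset of points of level exactly $j$. The remainder $V^-(a,j)$ is a disjoint union of sets $V(a',j-1)$.

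Call $(a,j)$ *isolated* if no other point of $A_j$ is within distance $8t_j$ of $a$. If $(a,j)$ is not isolated and $a\in A_{j+5}$, such a neighbour lies outside $A_{j+5}$. Different such $a$ have different neighbours, because $A_{j+5}$ is $32t_j$-separated. The number of non-isolated pairs is therefore at most
$$2\sum_j|A_j\setminus A_{j+5}|\le10(|A|-1).$$

The root is $V(a,j)=\mathcal X$ for a large $j$. Omitting empty sets, continue as follows.

- An isolated $V(a,j)$ with $j>j_0$ is a select node with children $G(a,j)$ and $V^-(a,j)$. The sets $V(a,j_0)=\{a\}$ are leaves.
- Its child $V^-(a,j)$ is a keep node. To find the children of this node, split it into sets $V(a',j-1)$. Then repeatedly replace each non-isolated $V$ by its set $G$ and its sets $V$ of the next lower index.
- Each $G(a,j)$ is a select node whose children are its pieces.

Each $G$ yields one atom, and an isolated $V$ yields no more atoms than $V^-$ can. The sample thus has at most $|A|+10(|A|-1)\le S$ atoms.

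**The charged nodes.** Fix $x\ne y$ and put $T=d(x,y)+\tau(x)+\tau(y)$. If $t_j>T$, both points have level below $j$, and $d(\varphi_j(\bar x),\varphi_j(\bar y))<8t_j$. If an isolated $V(a,j)$ contains either point, then $V^-(a,j)$ contains both, so neither node is charged. Each remaining scale $t_j\le T$ contributes a bounded number of charged nodes of diameter $O(t_j)$. Hence $\Gamma_1(x,y)\le CT$. This is at most $Cd(x,y)$ if $d(x,y)\ge\tau(x)/8$.

Suppose now that $d(x,y)<\tau(x)/8$, so that $T\le3\tau(x)$. The two levels differ with probability at most $|\log_2(\tau(x)/\tau(y))|\le2d(x,y)/\tau(x)$. This event contributes at most $Cd(x,y)$ to $E\,\Gamma_1(x,y)$.

If both levels equal $j$, let $i\le j$ be largest with $z_i(x)\ne z_i(y)$. Then $\Gamma_1(x,y)\le Ct_i$ and $t_i\le\tau(x)/4$. We bound this contribution as in Fakcharoenphol et al. (2004). List the points $u_1,u_2,\dots$ by distance from $\{x,y\}$. For $z_i(x)\ne z_i(y)$ to hold, some $u_m$ must precede $u_1,\dots,u_{m-1}$ in the random ordering, with $t_i$ between $d(u_m,x)$ and $d(u_m,y)$. This point is within $3\tau(x)/8<\rho(x)$ of $x$, as are all earlier points in the list, so $m<K$.

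The ordering event has probability $1/m$, and $E\sum_it_i\mathbf 1\{t_i\in I\}=|I|/\log2$ for every interval $I\subset(0,\infty)$. Altogether,
$$E\,\Gamma_1(x,y)\le C\,d(x,y)\sum_{m\le K}\frac1m.$$
Lemma 1 gives the upper bound in Theorem 1. ∎

### A.3 Proof of the lower bounds in Theorem 2

**Proof strategy.** One cannot continuously choose a point from an unordered pair of distinct points in the plane, because the two can exchange places. We apply this classical obstruction at many scales at once. Equal particles are arranged in nested clusters that circulate independently. A sample with few atoms must weight sibling clusters unevenly, so it must shift weight as they exchange places. Every cluster motion is a sum of single-particle motions, which makes the costs from different scales add up.

**Proposition 1.** *Let $b\ge2$ be even, let $h\ge1$ be an integer, and suppose that $g=n/(3b(b+2)^h)\ge4$. Every scheme of size $S$ on $\{1,\dots,n\}^D$ satisfies*
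$$\alpha_p(R)\ge\frac{g^{p-1}}{96\,D\,b^{2D+1}}\Big(h-\frac{\log S}{D\log b}\Big).$$

*Proof.* Write $M=b^D$ and $\alpha=\alpha_p(R)$, which we may assume finite.

**A circulating array.** We first construct a piecewise linear, $2M$-Lipschitz curve $\gamma:\mathbb R/M\mathbb Z\to[0,b]^D$ with
$$\|\gamma(t+k)-\gamma(t)\|_\infty\ge1\qquad\text{for all }t\text{ and }k=1,\dots,M-1.\tag{3}$$
Since $b$ is even and $D\ge2$, the grid $\{1,\dots,b\}^D$ has a Hamiltonian cycle. At least one of its two edges at $(1,\dots,1)$ lies in the face $\{x_1=1\}$. Number the cycle $y_0,\dots,y_{M-1}$ so that this edge joins $y_{M-1}$ to $y_0$, and place a token at each site.

During one unit of time, make $M+2$ consecutive unit moves at equal speed. First move the token at $y_{M-1}$ to $y_{M-1}-e_1$. Next advance the tokens at $y_{M-2},\dots,y_0$ by one site each, in that order. Finally move the first token to $y_0-e_1$ and then to $y_0$.

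A moving token always traverses a lattice edge whose endpoints hold no other token. All sup-norm distances therefore stay at least $1$. For $t\in[0,1]$, let $\gamma(k+t)$ be the position at time $t$ of the token that started at $y_k$. This curve satisfies (3).

**Nested arrays.** Consider words over $\mathbb Z/M\mathbb Z$, and call the words of length $h$ *particles*. Give each shorter word $u$ a phase $t_u\in\mathbb R/M\mathbb Z$. Integrals over $t=(t_u)$ refer to the uniform probability measure. Put
$$g_j=g(b+2)^{h-j},\qquad L_j=2(b+1)g_j,$$
and place the particle $i=i_1\cdots i_h$ at
$$x_i(t)=(3,\dots,3)+\sum_{j=1}^hL_j\,\gamma(t_{i_1\cdots i_{j-1}}+i_j).$$

If two particles first differ at letter $j$, then by (3) their sup-norm distance is at least
$$L_j-b\sum_{k>j}L_k\ge\frac{L_j}{b+1}=2g_j.$$
The cubes of half-side $2$ around them are thus at distance at least $2g_j-4\ge g_j$. All these cubes lie in $[1,n]^D$, because $b\sum_jL_j\le2n/3$ and $n\ge15$.

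Let $x=(x_i)$ be a configuration with $\|x-x(t)\|_\infty<1$ for some $t$. Define the image
$$r(x)=M^{-h}\sum_i\kappa(x_i),$$
where $\kappa(z)$ is the law of $\lfloor z+V\rfloor$ for $V$ uniform on $[0,1)^D$. Let $w_i(x)$ be the mass that $Rr(x)$ gives to $\operatorname{supp}\kappa(x_i)$. Almost surely these masses sum to one, and at most $S$ of them are nonzero. For a word $v$, let $w_v(x)$ be their sum over the particles with prefix $v$. We regard $w_v(x)$ as an element of $L_1$ of the seed, with norm $\|\cdot\|$.

**Moving one particle.** Let $x,x'$ both be within sup-norm distance $1$ of $x(t)$, and let them differ by $\varepsilon\in(0,1]$ in one coordinate of one particle. Rounding with the same $V$ gives $W_p^p(r(x),r(x'))\le\varepsilon M^{-h}$.

Fix the seed, and let $(Z,Z')$ be an optimal coupling of $Rr(x)$ and $Rr(x')$. Let $J$ be the first letter at which the particles of $Z$ and $Z'$ differ, with $J=\infty$ if they agree. Then
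$$\sum_{|v|=j}|w_v(x)-w_v(x')|\le2P(J\le j),\qquad\sum_{j=1}^hg_j^p\,\mathbf 1\{J\le j\}\le2\,d(Z,Z')^p.$$
Combining these, averaging over the seed and using (1), we obtain
$$\sum_{1\le|v|\le h}g_{|v|}^p\,\|w_v(x)-w_v(x')\|\le4\alpha\,\varepsilon M^{-h}.\tag{4}$$

In particular, each $w_v$ is a Lipschitz map into $L_1$ near $x(t)$, uniformly in $t$. Convolve all $w_v$ with one smooth probability density supported in a ball of radius $\delta<1/4$. The resulting maps $F_v$ are $C^1$ near $x(t)$ and still satisfy (4). Also $F_v(x(t))\to w_v(x(t))$ uniformly in $t$ as $\delta\to0$.

Write $\partial_{i,m}$ for the derivative in coordinate $m$ of particle $i$, and set
$$G_v=\int\sum_{i,m}\|\partial_{i,m}F_v(x(t))\|\,dt.$$
Divide (4) for $F_v$ by $\varepsilon$, let $\varepsilon\to0$, and sum over the $DM^h$ coordinates. This gives
$$\sum_vg_{|v|}^p\,G_v\le4D\alpha.\tag{5}$$

**Exchanging clusters.** Fix a word $u$ of length $j-1$ and a child $v=uk$. Obtain $t'$ from a uniform $t$ by independently resampling the phases of all words with prefix $u$, including $u$ itself. Replace these phases one at a time, and bound each increment by the integral of the derivative around a circle of length $M$. By the chain rule,
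$$
\begin{aligned}
E_{t,t'}\|F_v(x(t))-F_v(x(t'))\|
&\le M\sum_{u'\succeq u}\int\|\partial_{t_{u'}}F_v(x(t))\|\,dt\\
&\le2M^2\sum_{u'\succeq u}L_{|u'|+1}\sum_{i\succeq u'}\sum_m\int\|\partial_{i,m}F_v(x(t))\|\,dt\\
&\le4M^2L_jG_v.
\end{aligned}\tag{6}
$$
Here $u'\succeq u$ means that $u$ is a prefix of $u'$, and the last step uses $\sum_{k\ge j}L_k\le2L_j$.

For $a\in\mathbb Z/M\mathbb Z$, define $\sigma t$ by
$$(\sigma t)_u=t_u+a,\qquad(\sigma t)_{uk'u''}=t_{u(k'+a)u''}$$
for all letters $k'$ and words $u''$, leaving the other phases unchanged. The configuration $x(\sigma t)$ is $x(t)$ with its particles relabelled. It defines the same image, and hence the same subsample. Therefore
$$w_{uk}(x(\sigma t))=w_{u(k+a)}(x(t)).$$

The pairs $(t,t')$ and $(\sigma t,t')$ have the same law. Apply (6) to both, use the triangle inequality, and average over $a$. As $\delta\to0$,
$$\Delta_v:=\int\Big\|w_v(x(t))-\frac{w_u(x(t))}M\Big\|\,dt\le8M^2L_jG_v+o(1).$$
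Together with (5) and $g_j\ge g$, this yields
$$g^{p-1}\sum_v\Delta_v\le64\,DM^2(b+1)\,\alpha\le96\,Db^{2D+1}\alpha.\tag{7}$$

**Few atoms force uneven weights.** Every probability vector $q$ on $M$ letters satisfies
$$\sum_kq_k\log(Mq_k)\le\log M\sum_k|q_k-1/M|.$$
To see this, discard the terms with $q_k\le1/M$ and bound the convex function $y\log(My)$ by its chord on $[1/M,1]$.

The vector $(w_i)$ has entropy at most $\log S$. The chain rule for entropy thus gives
$$h\log M-\log S\le\sum_{|u|<h}\sum_kw_{uk}\log\frac{Mw_{uk}}{w_u}\le\log M\sum_{|u|<h}\sum_k\Big|w_{uk}-\frac{w_u}M\Big|.$$
Averaging over the seed and $t$ shows that $\sum_v\Delta_v\ge h-\log_MS$. Now (7) proves the proposition. ∎

**Parameters for $p=1$.** Assume $\eta>0$. Let $b$ be the least even integer that is at least $6/\eta$, and let $h=\lfloor\log_{b+2}n\rfloor-3$. Then $b\le8/\eta$, $g\ge4$ and $\log(b+2)\le(1+\eta/2)\log b$. Hence
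$$h-\frac{\log S}{D\log b}\ge\frac{\eta\log n}{2\log b}-4.$$
If $\eta\log n\ge16\log b$, then $h\ge1$ and Proposition 1 gives $\alpha_1\ge c\,\eta^{2D+3}\log N$. Otherwise $\eta^2\log n\le128$, and the same bound follows from $\alpha_1\ge1$.

**Parameters for $p>1$.** Let $b$ be the least even integer that is at least $\log(eS)$, and let $h=\lceil\log_MS\rceil+1$. Then $b\le3\log(eS)$ and $h\le2b$, so $(b+2)^h\le e^4b^2S^{1/D}$. Thus
$$g\ge\frac{(N/S)^{1/D}}{3e^4b^3}.$$
The claimed bound follows from Proposition 1 if $g\ge4$, and from $\alpha_p\ge1$ otherwise. ∎

### A.4 Proof of Theorem 3

Naor and Schechtman (2007) linearize embeddings of $W_1$ by differentiation. Here we differentiate each realization of the scheme, which may have jumps.

**Lemma 2.** *Every scheme of size $S$ satisfies*
$$\lambda(\mathcal X)\le\alpha_1(R)\max_{Z\subseteq\mathcal X,\ |Z|\le S}\lambda(Z).$$
*If it has equal weights, then $\lambda(\mathcal X)\le\alpha_1(R)$.*

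*Proof.* Assume $\alpha=\alpha_1(R)<\infty$. Let $\Omega$ be the relative interior of $\mathcal P_{\mathcal X}$, with normalized Lebesgue measure. For $\mu$ of total mass zero, put
$$I_\varepsilon(\mu)=\frac1\varepsilon\int_{\Omega\cap(\Omega-\varepsilon\mu)}\|R(r+\varepsilon\mu)-Rr\|_{\rm KR}\,dr.$$
By (1), $(1-o(1))\|\mu\|_{\rm KR}\le E\,I_\varepsilon(\mu)\le\alpha\|\mu\|_{\rm KR}$ as $\varepsilon\to0$. Fatou's lemma, applied to a basis of directions, shows that $R_\omega$ has bounded variation for almost every seed.

Write its distributional derivative as $G\,d\nu$, with $\nu$ a finite measure and $G(r)$ a linear map on measures of mass zero. Set
$$f_\omega(\mu)=\int\|G(r)\mu\|_{\rm KR}\,d\nu(r).$$
Convexity of $\Omega$ gives $I_\varepsilon(\mu)\le f_\omega(\mu)$. Lower semicontinuity of the variation then gives $I_\varepsilon(\mu)\to f_\omega(\mu)$. Consequently
$$\|\mu\|_{\rm KR}\le E\,f_\omega(\mu)\le\alpha\|\mu\|_{\rm KR}.\tag{8}$$

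We use the following facts on maps of bounded variation (Ambrosio et al., 2000, Proposition 3.73 and Section 3.9). The derivative is the sum of mutually singular jump and diffuse parts. The density of the jump part has rank one. The diffuse part is concentrated where the approximate limit $\tilde R$ exists, and its row indexed by $x$ vanishes on each level set of the coordinate $\tilde R_x$.

Where $G(r)$ has rank at most one, $\|G(r)\,\cdot\,\|_{\rm KR}$ is an $L_1$-seminorm. With equal weights, $\tilde R$ takes finitely many values, so there is no diffuse part; in this case put $K=1$. In general $\tilde R(r)$ has at most $S$ atoms, since that is a closed condition. On the diffuse part, $G(r)$ maps into measures supported on these atoms; in this case put $K=\max_{|Z|\le S}\lambda(Z)$.

In both cases, for $\nu$-almost every $r$, the seminorm $\|G(r)\,\cdot\,\|_{\rm KR}$ belongs to
$$\{f:\ f\le q\le Kf\text{ for some }L_1\text{-seminorm }q\}.$$
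The $L_1$-seminorms on a finite-dimensional space form a closed convex cone, and hence so does this set. It therefore contains $f_\omega$ and $Ef_\omega$. By (8), $\lambda(\mathcal X)\le K\alpha$. ∎

Lemma 2 gives the first inequality of Theorem 3. For the second, average $S$ independent copies of a scheme of size one and use convexity. For images, the upper bound follows from Theorem 2. The lower bound follows by restricting to a planar subgrid, since $\lambda(\{1,\dots,n\}^2)\ge c\log n$ (Gartland and Ostrovskii, 2026, Theorem 1.1). ∎

### A.5 Proof of the lower bound in Theorem 1

Put $k=\lfloor\log_{500}(N/S)\rfloor$. Since $\alpha_1\ge1$, we may assume that $k$, and hence $N$, is large.

**The space.** Join each $x\in\{1,\dots,N\}$ to its images under two independent uniform permutations. With probability tending to one, this 4-regular multigraph has second eigenvalue at most $3.5$ (Friedman, 2008). The probability that some set of $m\le100^{-k}N$ vertices spans more than $(1+1/k)m$ edges is at most
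$$\sum_{1\le m\le100^{-k}N}\binom Nm4^m\Big(\frac mN\Big)^{(1+1/k)m}\le\sum_{m\ge1}\Big(\frac{4e}{100}\Big)^m<\frac12.$$
Fix a graph with this eigenvalue bound and no such set. Let $d$ be its graph distance truncated at $k$.

The spectral gap implies that at least $|U||U^c|/(2N)$ edges leave any vertex set $U$. Integrating over level sets, every $f:\mathcal X\to L_1$ satisfies
$$\frac1{N^2}\sum_{x,y}\|f(x)-f(y)\|\le\frac4N\sum_{\text{edges }xy}\|f(x)-f(y)\|.$$
A graph ball of radius $k$ has at most $5^k\le N/2$ points, so the average distance is at least $k/2$. Take $f(x)=T(\delta_x-\delta_{x_0})$, with $T$ from the definition of $\lambda(\mathcal X)$. As there are $2N$ edges, $\lambda(\mathcal X)\ge k/16$.

**Small subsets.** Let $|Z|\le S$, and let $H$ be the simple graph induced on the vertices within graph distance $k$ of $Z$. It has at most $5^kS\le100^{-k}N$ vertices. By Hall's theorem, $k$ copies of each edge of $H$ can be assigned to its endpoints so that no vertex receives more than $k+1$. By König's edge-colouring theorem, this bipartite incidence multigraph splits into $k+1$ matchings.

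Choose one matching uniformly and retain the edges of $H$ that it covers. Each edge is retained with probability $k/(k+1)$. Each resulting component has no more edges than vertices, and so has at most one cycle. Delete a uniform edge from each cycle. In the resulting forest $F$, the endpoints of a retained edge have expected distance at most $2$.

Root the trees of $F$, and cut all edges whose depth is congruent to a uniform residue modulo $k$. Join the top vertex of each remaining component to one new vertex by an edge of length $k$. The resulting tree metric satisfies $d\le d_T\le4k$ on $H$. Each edge of $F$ is cut with probability $1/k$, so $E[d_T\mid F]\le5d_F$. Every edge of $H$ therefore has
$$E\,d_T\le\frac{4k}{k+1}+10\le14.$$

Two points of $Z$ at graph distance at most $k$ are joined by a geodesic in $H$, and for all other pairs $d_T\le4d$. Hence $E\,d_T\le14d$ on $Z$. The transport norm of a tree is the sum over its edges of the length times the absolute net flow, so it is an $L_1$-seminorm. Averaging over the random tree gives $\lambda(Z)\le14$.

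Lemma 2 now yields $\alpha_1(\mathcal X,S)\ge k/224$. ∎
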